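# Scan Tests for Forecast Outperformance with Arbitrary Means: A Convexity Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a scan test for localized forecast outperformance keep its level when relative performance moves abruptly? Chen, Gao, Hazell, Lei and Lian (2026) prove that their partially-studentized bootstrap test is valid if the expected loss differential is nearly constant on every scanned interval. We remove this condition. At every level below one half, the same test is asymptotically valid, uniformly over all means whose averages on the scanned intervals are nonpositive. Its critical value also gives simultaneous lower confidence bounds for these averages, whatever the means. Above one half, the test can fail. We further shorten the admissible intervals. Under serial dependence with bandwidth $n^{1/5}$, the required length falls from $n^{14/15}$ to $n^{1/5}$, up to logarithms, and this power cannot be improved. The main tool is a comparison inequality for Gaussian vectors with convex random thresholds.

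## 1 Introduction

When one forecast beats another over a short period, is the difference more than luck? Chen, Gao, Hazell, Lei and Lian (2026), henceforth CGHLL, address this question with a scan test. They maximize a partially-studentized loss differential over intervals and forecast horizons, and calibrate the maximum with a Gaussian multiplier bootstrap. Their main theorem gives asymptotic validity for independent data (Regime I) and for strongly mixing data (Regime D).

The theorem has two substantial restrictions. First, the expected loss differential must be nearly constant within each scanned interval. This excludes a single break of fixed size in the middle of an interval, and it excludes seasonal patterns. Second, in Regime D the intervals must be long. With the recommended bandwidth, their length must exceed $n^{14/15}$ in a sample of size $n$. Both restrictions bind in the unstable environments for which the test was designed.

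We obtain three results, without changing the statistic or the bootstrap.

First, no condition on the means is needed at any level $\alpha<1/2$. They may jump, oscillate or be unbounded. The test is valid on the whole complement of its alternative, which is larger than the null of CGHLL. It also controls the familywise error rate over the individual intervals and horizons.

Second, the intervals can be short. In Regime D they need only exceed the bandwidth by a power of $\log n$, so polylogarithmic lengths are allowed. In Regime I the requirement falls from $\log^7 n$ to $\log^6 n$. The ratio of the longest to the shortest length is unrestricted.

Third, both gains have natural limits. At any level above one half, a studentized test can reject a true null with probability arbitrarily close to one. The test can also over-reject when the interval length is any fixed multiple of the bandwidth.

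**Related literature.** Diebold and Mariano (1995) compare forecasts on average, and Giacomini and Rossi (2010) compare them locally. CGHLL is the closest work to ours, and the test and the centered statistic below are theirs. The kernel multipliers are those of the dependent wild bootstrap of Shao (2010).

It is well known that heterogeneous means inflate bootstrap variances (Liu, 1988; Gonçalves and White, 2002). For symmetric convex acceptance regions, an inflated Gaussian covariance is conservative by Anderson (1955). Fogarty (2026) gives a counterpart for one-sided tests at levels up to one half. These results compare two Gaussian laws. They do not settle the present problem, because the bootstrap recomputes its denominator from the multipliers, and under arbitrary means it is not asymptotically Gaussian. Our Lemma 1 allows convex nonlinear perturbations. Its linear case is a comparison of Fogarty's type, for which we claim no novelty. Its proof rests on Ehrhard (1983) and Kwapień (1994).

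We use the smoothing and interpolation methods of Chernozhukov, Chetverikov and Kato (2013, 2015, 2017), and the central limit theorem of Chernozhukov, Chetverikov, Kato and Koike (2022). Under dependence, CGHLL apply the full-sample bounds of Chang, Chen and Wu (2024), which are costly for short intervals. We instead adapt classical blocking and Lindeberg arguments (see Rio, 2017) to the interval length. Cai, Xu and Zhou (2026) develop a multiscale Gaussian approximation under physical dependence; their bootstrap theorem has polynomial windows and a constant marginal law under the null. Wu, Guo and Zhou (2026) treat self-normalized maxima of independent centered vectors, with a bootstrap denominator that is held fixed.

## 2 The Scan Test under Arbitrary Means

### 2.1 Hypotheses and Procedure

**Part I: Hypotheses.** We observe loss differentials $D_t^{(h)}$ at dates $t\in[n]$ and horizons $h\in[H]$, with means $\mu_t^{(h)}$. Positive values favor the competing forecast. Let $\mathcal I$ be any nonempty collection of intervals in $[n]$, with shortest length $L_{\min}$ and longest length $L_{\max}$. Put $A=\mathcal I\times[H]$. For $a=(I,h)\in A$, let $\bar\mu_a$ and $\bar D_a$ be the averages of $\mu_t^{(h)}$ and $D_t^{(h)}$ over $I$.

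CGHLL test the null $H_0$ that every $\mu_t^{(h)}$ is nonpositive, against the alternative that some $\bar\mu_a$ is positive. We use the larger null
$$H_0^{\rm avg}:\quad \bar\mu_a\le 0\ \text{ for all } a\in A.$$

**Part II: The Statistic.** Fix $\gamma\in[0,1/2]$. With $Q_a=\sum_{t\in I}(D_t^{(h)}-\bar D_a)^2$, define
$$T_a=\frac{|I|\,\bar D_a}{|I|^{1/2-\gamma}Q_a^\gamma},\qquad T_a^\circ=\frac{|I|\,(\bar D_a-\bar\mu_a)}{|I|^{1/2-\gamma}Q_a^\gamma}.$$
We set $0^0=1$, and a ratio with zero denominator is zero. The subscript "max" denotes a maximum over $A$.

**Part III: The Bootstrap.** Given the data, draw $\xi\sim N(0,\Theta)$. In Regime I, $\Theta$ is the identity. In Regime D, $\Theta_{ts}=K((t-s)/b)$ for a kernel $K$ and a bandwidth $b$. Let $T_a^*$ and $Q_a^*$ be $T_a$ and $Q_a$ computed from the values $\xi_t(D_t^{(h)}-\bar D_a)$, $t\in I$. Writing $\mathbb P^*$ for probability given the data, put
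$$c^*_{1-\alpha}=\inf\{x:\mathbb P^*(T^*_{\max}\le x)\ge1-\alpha\}.$$
The test rejects if $T_{\max}>c^*_{1-\alpha}$.

### 2.2 Econometric Theory in Regimes I and D

CGHLL measure the movement of the means by the flatness index
$$r_n=\max_{a=(I,h)\in A}\frac{\sum_{t\in I}(\mu_t^{(h)}-\bar\mu_a)^2}{\sum_{t\in I}\operatorname{Var}(D_t^{(h)})}.$$
When $r_n$ is not small, the bootstrap need not estimate the law of $T^\circ_{\max}$. For example, $k$ spikes of size $\sqrt{|I|}$ in the mean add the constant $k$ to $Q_a/|I|$, but add a $\chi^2_k$ variable to $Q_a^*/|I|$. A large denominator shrinks the bootstrap statistic, so the direction of the distortion is not evident.

We therefore prove an inequality between quantiles. The bootstrap denominator acts as a random threshold for the numerator. This threshold is bounded by a convex function of $\xi$ whose mean is essentially the observed threshold. We show that such a perturbation cannot raise the acceptance probability above the larger of its original value and one half.

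**Theorem 1** (Informal; see Theorems 2 and 3 in the Appendix). *Fix $\gamma\in[0,1/2]$. Suppose the centered differentials are sub-Gaussian and nondegenerate, $H$ grows at most polynomially, and one of the following holds.*

- *(Regime I) The data are independent over time and $L_{\min}/\log^6n\to\infty$.*
- *(Regime D) The strong mixing coefficients are $O(e^{-cj^\theta})$ at lag $j$, $b/\log^2n\to\infty$, and $L_{\min}\ge b(\log n)^{10+6/\theta}$.*

*Then for every $\alpha\in(0,1/2)$,*
$$\sup_{\mu\in\mathbb R^{n\times H}}\mathbb P_\mu(T^\circ_{\max}>c^*_{1-\alpha})\to\alpha,\qquad \sup_{\mu\in H_0^{\rm avg}}\mathbb P_\mu(T_{\max}>c^*_{1-\alpha})\to\alpha .$$
*Both limits are attained at $\mu=0$. Under the flatness condition of CGHLL, the test is valid at every $\alpha\in(0,1)$.*

The table compares the requirements for $\alpha<1/2$. Its Regime D rows use the quadratic spectral kernel, $\theta=1$ and $b\asymp n^{1/5}$.

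| | CGHLL | This paper |
|---|---|---|
| Null | $H_0$ | $H_0^{\rm avg}$ |
| Means, Regime I | $r_n=o(\log^{-2}n)$ | unrestricted |
| Means, Regime D | $r_n=o(n^{-1/5}\log^{-2}n)$ | unrestricted |
| $L_{\min}$, Regime I | $\omega(\log^7n)$ | $\omega(\log^6n)$ |
| $L_{\min}$, Regime D | $\omega(n^{14/15}\log^{8/3}n)$ | at least $b\log^{16}n$ |
| $L_{\max}/L_{\min}$ | bounded if $\gamma<1/2$ | unrestricted |

### 2.3 Two Practical Uses

The first use is *estimation*. By the first limit in Theorem 1, whatever the means, the bounds
$$\bar\mu_a\ge\bar D_a-c^*_{1-\alpha}\,|I|^{-1/2-\gamma}Q_a^\gamma\qquad(a\in A)$$
hold simultaneously with probability at least $1-\alpha-o(1)$.

The second use is *localization*. If $\bar\mu_a\le0$, then $T_a\le T_a^\circ$. Hence, with the same probability, every pair $a$ with $T_a>c^*_{1-\alpha}$ has $\bar\mu_a>0$. One may therefore report all such intervals and horizons as episodes of outperformance. Removing flatness matters here, because an episode that begins inside a scanned interval makes the mean vary on that interval.

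### 2.4 Discussion: Limits of the Test

The next two results are proved in Section A.5. In both, the variables $D_t^{(h)}-\mu_t^{(h)}$ are independent standard normals.

**Proposition 1.** *Let $\gamma\in(0,1/2]$, $\alpha\in(1/2,1)$ and $\epsilon>0$. There are a fixed $H$ and means satisfying $H_0$ for which the Regime I test with $\mathcal I=\{[n]\}$ rejects with probability at least $1-\epsilon$ for all large $n$.*

**Proposition 2.** *Let $\gamma=0$, $H=1$, $\mu=0$ and $\mathcal I=\{[L]\}$ with $L\to\infty$. Use the quadratic spectral kernel with $b=L/M$, for any fixed $M>0$. For every $\alpha<1/2$, the lower limit of the rejection probability exceeds $\alpha$.*

Proposition 2 is an instance of the fixed-$b$ effect of Kiefer and Vogelsang (2005). It shows that the Regime D length condition is optimal up to logarithms.

## 3 Conclusion

At conventional levels, the scan test of CGHLL needs no restriction on how relative forecast performance evolves. It also supports statements about individual episodes. We do not claim that the logarithmic exponents are optimal, and we do not settle the level $\alpha=1/2$ for arbitrary means. The theory is asymptotic, so it does not replace simulation evidence for intervals of six to twelve months.

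# Appendix

## A Econometric Theory

### A.1 Setup

Write $\lambda=\log n$, $L=L_{\min}$, $p=|A|$ and $d_t^{(h)}=D_t^{(h)}-\mu_t^{(h)}$. Throughout, $n$ is large, and constants $C$ depend on neither $n$ nor the means. Vector inequalities and the product $\circ$ are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. A bound holds *with overwhelming probability* (w.o.p.) if, for each $c>0$, its constant can be chosen so that it fails with probability $O(n^{-c})$. Polynomially many such bounds, with common constants, hold simultaneously.

For $a=(I,h)$, let $P_I$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that vanish off $I$ and sum to zero. Define
$$f_a(t)=\frac{\mathbf 1\{t\in I\}\,d_t^{(h)}}{\sqrt{|I|}},\qquad e_a=P_If_a,\qquad m_a=\frac{P_I\mu^{(h)}}{\sqrt{|I|}},\qquad x_a=e_a+m_a,$$
$$Z_a=\sum_tf_a(t),\qquad v_a=\mathbb E\|f_a\|^2,\qquad R_a^2=v_a+\|m_a\|^2,\qquad s_a^2=m_a^\top\Theta m_a .$$
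Let $\Sigma=\operatorname{Cov}(Z)$ and $G\sim N(0,\Sigma)$. Then $r_n=\max_a\|m_a\|^2/v_a$, and
$$T_a^\circ=\frac{Z_a}{\|x_a\|^{2\gamma}},\qquad T_a^*=\frac{\langle x_a,\xi\rangle}{(Q_a^*/|I|)^\gamma},\qquad \frac{Q_a^*}{|I|}=\|x_a\circ\xi\|^2-\frac{\langle x_a,\xi\rangle^2}{|I|}.\tag{1}$$
We also use $\langle e_a,w\rangle=\langle f_a,P_Iw\rangle$ and
$$\|e_a-f_a\|=\frac{|Z_a|}{\sqrt{|I|}},\qquad \|x_a\|^2-R_a^2=(\|f_a\|^2-v_a)-\frac{Z_a^2}{|I|}+2\langle e_a,m_a\rangle.\tag{2}$$

**Assumption A.1.** For positive constants $B_0,\sigma,\kappa$, we have $\|d_t^{(h)}\|_{\psi_2}\le B_0$ for all $t,h$, $\min(v_a,\Sigma_{aa})\ge\sigma^2$ for all $a$, and $H\le n^\kappa$.

In particular, $\log p=O(\lambda)$. Each regime specifies a number $k_n\ge1$. In each we prove the following two statements, for every sequence of mean arrays.

- **(V)** For all $\alpha\in(0,1/2)$, $\limsup_n\mathbb P(T^\circ_{\max}>c^*_{1-\alpha})\le\alpha$.
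- **(X)** If $k_nr_n\lambda^2\to0$, then $\mathbb P(T^\circ_{\max}>c^*_{1-\alpha})\to\alpha$ for all $\alpha\in(0,1)$.

The hypothesis of (X) is the flatness condition of CGHLL. The two statements imply Theorem 1. Indeed, (V) along a nearly worst sequence of means bounds the first supremum. Under $H_0^{\rm avg}$ we have $T_{\max}\le T^\circ_{\max}$. Finally, (X) at $\mu=0$ gives both lower bounds.

### A.2 Preliminary results

The cited results F1–F6 are stated in Section A.6.

#### A.2.1 Gaussian vectors with convex random thresholds

The first lemma takes the place of the flatness condition.

**Lemma 1.** *Let $G$ be a centered Gaussian vector in $\mathbb R^p$ with positive coordinate variances, and let $\xi$ be an independent Gaussian vector in $\mathbb R^n$. Let $g=(g_a)$, where each $g_a:\mathbb R^n\to\mathbb R$ is convex and Lipschitz with $\mathbb Eg_a(\xi)\le0$. Then for all $y\in\mathbb R^p$,*
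$$\mathbb P(G\le y+g(\xi))\le\max\{1/2,\ \mathbb P(G\le y)\}.$$

*Proof.* The function $F(y)=\mathbb P(G\le y)$ is continuous and less than one. If $F(y)<1/2$, increase all coordinates of $y$ equally until $F(y)=1/2$. This cannot decrease the left side and leaves the right side unchanged. We may thus assume that $u=\Phi^{-1}(F(y))\in[0,\infty)$.

By F1, $\Phi^{-1}\circ F$ is concave on the open convex set $\{F>0\}$. It has a supergradient $w$ at $y$, and $w\ge0$ because $F$ is nondecreasing. Hence $F(y+z)\le\Phi(u+\langle w,z\rangle)$ for all $z$. Conditioning on $\xi$ gives
$$\mathbb P(G\le y+g(\xi))\le\mathbb E\,\Phi(u+Y),\qquad Y=\langle w,g(\xi)\rangle .$$

Let $\zeta$ be an independent standard normal. Then $Y-\zeta$ is a convex function of $(\xi,\zeta)$ with nonpositive mean. By F2, $\mathbb E\Phi(Y)=\mathbb P(Y-\zeta>0)\le1/2$. Since $u\ge0$, for real $z$ of either sign,
$$\Phi(u+z)-\Phi(u)=e^{-u^2/2}\int_0^ze^{-us}\,\Phi'(s)\,ds\le e^{-u^2/2}\{\Phi(z)-1/2\}.$$
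Setting $z=Y$ and taking expectations yields $\mathbb E\Phi(u+Y)\le\Phi(u)=F(y)$. ∎

In the bootstrap, the same multipliers drive the numerator and the threshold. The next lemma allows for this dependence.

**Lemma 2.** *Let $\xi\sim N(0,\Theta)$ and $X_a=\langle e_a,\xi\rangle$ for fixed vectors $e_a$, $a\in[p]$. Let $G\sim N(0,\Sigma)$ with $\Sigma_{aa}\ge\sigma^2$. Suppose $|e_a^\top\Theta e_{a'}-\Sigma_{aa'}|\le\Delta$ for all $a,a'$. Put $\Delta_*=(\Delta\log^2(2p))^{1/3}$. The following hold with $C$ depending only on $\sigma$.*

*(i) $\sup_y|\mathbb P(X\le y)-\mathbb P(G\le y)|\le C\Delta_*$.*

*(ii) Let the $g_a$ be convex and $C^2$, with bounded first and second derivatives and $\mathbb Eg_a(\xi)\le0$. If $|e_a^\top\Theta\nabla g_{a'}(z)|\le\Delta$ for all $a,a',z$, then for all $y$,*
$$\mathbb P(X\le y+g(\xi))\le\max\{1/2,\ \mathbb P(G\le y)\}+C\Delta_* .$$

Part (i) is the Gaussian comparison of Chernozhukov, Chetverikov and Kato (2015, 2017). One interpolation gives both parts.

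*Proof.* Fix $\eta>0$ and put $\beta=\log(2p)/\eta$. Take a smooth $\phi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Set $\phi(w)=\phi_0\big((\beta\eta)^{-1}\log\sum_ae^{\beta w_a}\big)$. Then
$$\mathbf 1\{\max_aw_a\le0\}\le\phi(w)\le\mathbf 1\{\max_aw_a\le2\eta\},\qquad\sum_{a,a'}|\partial_{aa'}\phi|\le\frac{C\log(2p)}{\eta^2}.$$

Take $G$ independent of $\xi$ and let $\Psi(x,z)=\phi(x-y-g(z))$. Let $V_1$ and $V_0$ be independent copies of $(X,\xi)$ and $(G,\xi)$, respectively. Gaussian integration by parts gives
$$\mathbb E\Psi(V_1)-\mathbb E\Psi(V_0)=\frac12\int_0^1\sum_{i,j}\{\operatorname{Cov}V_1-\operatorname{Cov}V_0\}_{ij}\,\mathbb E\,\partial_{ij}\Psi(\sqrt s\,V_1+\sqrt{1-s}\,V_0)\,ds .$$
The $(z,z)$ covariance blocks agree. The $(x,x)$ block contributes at most $\Delta\sum|\partial_{aa'}\phi|$ in absolute value. Each mixed block obeys the same bound, because
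$$\sum_{a,t}(\Theta e_a)_t\,\partial_{x_a}\partial_{z_t}\Psi=-\sum_{a,a'}(\partial_{aa'}\phi)\;e_a^\top\Theta\nabla g_{a'}(z).$$
Therefore
$$\mathbb P(X\le y+g(\xi))\le\mathbb P(G\le y+2\eta+g(\xi))+C\Delta\log(2p)/\eta^2 .$$
Apply Lemma 1 and then F3, and choose $\eta^3=\Delta\sqrt{\log(2p)}$. This proves (ii). For (i), take $g=0$, use the interpolation bound in both directions, and apply F3. ∎

#### A.2.2 Roadmap of the proofs

In each regime we verify the Gaussian approximation
$$\max_a\Sigma_{aa}\le C,\qquad\sup_y|\mathbb P(Z\le y)-\mathbb P(G\le y)|\to0.\tag{G}$$
We also verify that $k_n\lambda^5/L\to0$, and that there are deterministic $\varepsilon_n\to0$ and data events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ on which, for all $a,a'$,
$$\max_t\sum_s|\Theta_{ts}|\le Ck_n,\qquad\|e_a\|_\infty\le C\sqrt{\lambda/L},\qquad\big|\|x_a\|^2-R_a^2\big|\le\varepsilon_nR_a^2/\lambda,\tag{E1}$$
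$$|e_a^\top\Theta e_{a'}-\Sigma_{aa'}|\le\varepsilon_n\lambda^{-2},\tag{E2}$$
$$\|\Theta e_a\|_\infty\le\varepsilon_n\lambda^{-5/2},\qquad|e_a^\top\Theta m_{a'}|\le\varepsilon_n\lambda^{-5/2}s_{a'}.\tag{E3}$$
Lemmas 3–5 show that these conditions suffice. All three assume Assumption A.1, $k_n\lambda^5/L\to0$, (G), (E1) and (E2). Recall that $\Theta$ is always a correlation matrix. Error terms in conditional statements are uniform on $\mathcal E_n$.

#### A.2.3 Reduction lemmas

The next lemma separates the noise from the means in the bootstrap denominator.

**Lemma 3.** *There is a deterministic $\delta_n=o(1/\lambda)$ such that on $\mathcal E_n$, with $\mathbb P^*$-probability $1-o(1)$, every $a$ satisfies $Q_a^*>0$ and*
$$\big|\|x_a\circ\xi\|^2-\|m_a\circ\xi\|^2-v_a\big|\le\delta_nR_a^2 .$$

*Proof.* By (1) and (E1), $\mathbb E^*Q_a^*/|I|\ge\|x_a\|^2(1-Ck_n/L)>0$. A nonnegative Gaussian quadratic form with positive mean is almost surely positive.

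Next, $\|x_a\circ\xi\|^2-\|m_a\circ\xi\|^2=\sum_tw_t\xi_t^2$, where $w=e_a\circ(x_a+m_a)$. Its conditional mean $\|x_a\|^2-\|m_a\|^2$ is within $\varepsilon_nR_a^2/\lambda$ of $v_a$. Moreover,
$$\|\Theta^{1/2}\operatorname{diag}(w)\Theta^{1/2}\|_F^2=\sum_{t,s}w_tw_s\Theta_{ts}^2\le Ck_n\|w\|^2\le Ck_nR_a^2\lambda/L .$$
By F5 and a union bound, all deviations from the mean are at most $CR_a\sqrt{k_n\lambda^3/L}$, with $\mathbb P^*$-probability $1-o(1)$. This is $o(R_a^2/\lambda)$, since $R_a\ge\sigma$. ∎

**Lemma 4.** *If (E3) also holds, then (V) holds.*

*Proof.* Fix $\alpha<\alpha'<1/2$. The function $c\mapsto\mathbb P(G_a\le cR_a^{2\gamma}\ \forall a)$ is continuous, is at most $1/2$ at zero, and tends to one. Choose $c_n>0$ at which it equals $1-\alpha'$, and put $y_a=c_nR_a^{2\gamma}$. Choose $C_0$ with $\mathbb P(\max_aG_a>C_0\sqrt\lambda/2)\le1/n$, and let
$$A_0=\{a:y_a\le C_0\sqrt\lambda\}.$$
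For any deterministic $\eta_n=o(1/\lambda)$ of either sign,
$$\mathbb P\big(G_a\le(1+\eta_n)y_a\ \forall a\in A'\big)\to1-\alpha'\qquad\text{for }A'=A\text{ and }A'=A_0.\tag{3}$$
Indeed, the constraints outside $A_0$ fail with probability at most $1/n$. The thresholds in $A_0$ move by $o(\lambda^{-1/2})$, which is negligible by F3.

*Step 1: the observed statistic.* On $\mathcal E_n$ we have $c_n\|x_a\|^{2\gamma}\ge(1-\varepsilon_n/\lambda)y_a$. By (1), (G) and (3),
$$\mathbb P(T^\circ_{\max}>c_n)\le\alpha'+o(1).$$
It therefore suffices to show that, on $\mathcal E_n$,
$$\mathbb P^*(T^*_{\max}\le c_n)\le1-\alpha'+o(1).\tag{4}$$
For then $c^*_{1-\alpha}>c_n$ on $\mathcal E_n$ for large $n$, and we may let $\alpha'\downarrow\alpha$.

Since $c_n>0$ and almost surely $0<Q_a^*/|I|\le\|x_a\circ\xi\|^2$, the event in (4) implies
$$\langle x_a,\xi\rangle\le c_n\|x_a\circ\xi\|^{2\gamma}\qquad\text{for all }a\in A_0.\tag{5}$$
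Fix $M$ so large that $\Phi(2/M)+2C_0/M\le1-\alpha'$.

*Step 2: some $a\in A_0$ has $s_a>M^2\sqrt\lambda$.* For this $a$, the left side of (5) is centered Gaussian. By (E2), its standard deviation is at least $s_a-C\ge M^2\sqrt\lambda/2$. By Jensen's inequality, the right side has mean at most $c_n\|x_a\|^{2\gamma}\le2C_0\sqrt\lambda$.

If (5) holds, then either its left side is at most $M\sqrt\lambda$ or its right side exceeds $M\sqrt\lambda$. By Markov's inequality, this has probability at most $\Phi(2/M)+2C_0/M$. So (4) holds.

*Step 3: every $a\in A_0$ has $s_a\le M^2\sqrt\lambda$.* Define
$$\rho_a(z)=\big(v_a+\delta_nR_a^2+\|m_a\circ z\|^2\big)^{1/2},\qquad g_a(z)=\frac{2\gamma y_a}{R_a}\{\rho_a(z)-\mathbb E^*\rho_a(\xi)\}-\langle m_a,z\rangle .$$
Each $g_a$ is convex and smooth, has bounded first and second derivatives, and satisfies $\mathbb E^*g_a(\xi)=0$. Jensen's inequality and Cauchy–Schwarz give
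$$\mathbb E^*\rho_a(\xi)\le(1+\delta_n)R_a,\qquad\|\nabla\rho_a(z)\|_1=\frac{\sum_tm_a(t)^2|z_t|}{\rho_a(z)}\le\|m_a\|\le R_a .$$

On the event of Lemma 3, $\|x_a\circ\xi\|\le\rho_a(\xi)$. Using $u^{2\gamma}\le1+2\gamma(u-1)$ with $u=\rho_a(\xi)/R_a$, we see that (5) implies
$$\langle e_a,\xi\rangle\le(1+\delta_n)y_a+g_a(\xi)\qquad\text{for all }a\in A_0 .$$
For $a,a'\in A_0$ and all $z$, (E3) gives
$$|e_a^\top\Theta\nabla g_{a'}(z)|\le y_{a'}\|\Theta e_a\|_\infty+|e_a^\top\Theta m_{a'}|\le(C_0+M^2)\,\varepsilon_n\lambda^{-2}.$$
Together with (E2), this lets us apply Lemma 2(ii) conditionally on the data, with index set $A_0$ and $\Delta=o(\lambda^{-2})$. By (3), the probability in (4) is at most $\max\{1/2,1-\alpha'\}+o(1)=1-\alpha'+o(1)$. ∎

When the means are flat, the bootstrap is consistent.

**Lemma 5.** *Statement (X) holds, even without (E3).*

*Proof.* If $k_nr_n\lambda^2\to0$, then $\|m_a\|^2$ and $s_a^2\le Ck_n\|m_a\|^2$ are uniformly $o(\lambda^{-2})$. Let $F_n$ be the distribution function of $\max_aG_a/v_a^\gamma$, which is continuous.

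Put $W=\max_aZ_a/v_a^\gamma$. On $\mathcal E_n$ we have $\|x_a\|^2=v_a(1+o(1/\lambda))$, so $|T^\circ_{\max}-W|\le o(1/\lambda)|W|$. By (G), $|W|\le C\sqrt\lambda$ with probability tending to one. Thus (G) and F3 show that the distribution function of $T^\circ_{\max}$ is uniformly within $o(1)$ of $F_n$.

On $\mathcal E_n$, Gaussian tail bounds show that with $\mathbb P^*$-probability $1-o(1)$,
$$\|\xi\|_\infty+\max_a|\langle e_a,\xi\rangle|\le C\sqrt\lambda,\qquad\max_a|\langle m_a,\xi\rangle|=o(\lambda^{-1/2}).$$
Then $\|m_a\circ\xi\|^2=o(1/\lambda)$, and (1) and Lemma 3 give $Q_a^*/|I|=v_a+o(1/\lambda)$. Hence $T_a^*=\langle e_a,\xi\rangle/v_a^\gamma+o(\lambda^{-1/2})$, uniformly in $a$. By Lemma 2(i) and F3, the conditional distribution function of $T^*_{\max}$ is also uniformly within $o(1)$ of $F_n$.

For any small $\epsilon>0$, it follows that on $\mathcal E_n$ the value $c^*_{1-\alpha}$ eventually lies between the $(1-\alpha-\epsilon)$- and $(1-\alpha+\epsilon)$-quantiles of $F_n$. This proves (X). ∎

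### A.3 Regime I Validity

**Assumption A.2.** The vectors $d_t=(d_t^{(h)})_{h\le H}$ are independent, $\Theta$ is the identity, and $L/\lambda^6\to\infty$. We set $k_n=1$.

**Theorem 2.** *Fix $\gamma\in[0,1/2]$. Under Assumptions A.1 and A.2, (V) and (X) hold for every sequence of means. For (X), $L/\lambda^5\to\infty$ is enough.*

*Proof.* Here $\Sigma_{aa}=v_a\le C$, $\|f_a(t)\|_{\psi_2}\le B_0/\sqrt L$ and $\sum_t\mathbb Ef_a(t)^4\le C/L$. So F4 gives (G), with error $C(\lambda^5/L)^{1/4}$.

For deterministic $w$, the sub-Gaussian Hoeffding inequality and Bernstein's inequality give, w.o.p.,
$$|Z_a|\le C\sqrt\lambda,\qquad|\langle e_a,w\rangle|\le C\|w\|\sqrt{\lambda/L},\qquad|\langle f_a,f_{a'}\rangle-\Sigma_{aa'}|\le C\sqrt{\lambda/L}.$$
Take for $w$ the coordinate vectors and the vectors $m_{a'}$. By (2), these bounds give (E1), and also $|\langle e_a,e_{a'}\rangle-\Sigma_{aa'}|\le C\sqrt{\lambda/L}$. The latter is (E2) when $L/\lambda^5\to\infty$. Since $s_{a'}=\|m_{a'}\|$, the middle bound is (E3) when $L/\lambda^6\to\infty$. Lemmas 4 and 5 complete the proof. ∎

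### A.4 Regime D Validity

#### A.4.1 Assumptions and main theorem

Let $\mathcal F_t=\sigma(d_1,\dots,d_t)$, trivial for $t\le0$. Let $\alpha_{\rm mix}(j)$ be the supremum of $|\mathbb P(U\cap V)-\mathbb P(U)\mathbb P(V)|$ over $t$, $U\in\mathcal F_t$ and $V\in\sigma(d_s:s\ge t+j)$.

**Assumption A.3.** For positive constants $K_1,K_2,\theta$, we have $\alpha_{\rm mix}(j)\le K_1e^{-K_2j^\theta}$ for all $j\ge1$.

**Assumption A.4.** The kernel is symmetric and Lipschitz, with $K(0)=1$ and $|K(x)|\le C(1+|x|)^{-\vartheta}$ for some $\vartheta>1$. The kernel matrices are positive semidefinite. The bandwidth is any measurable function of the data with values in a deterministic set $\mathcal B_n\subset[\underline b_n,\bar b_n]$ of at most $n^\kappa$ points, where
$$\underline b_n/\lambda^2\to\infty,\qquad L\ge\bar b_n\,\lambda^{10+6/\theta}.$$
We set $k_n=\bar b_n$.

**Theorem 3.** *Fix $\gamma\in[0,1/2]$. Under Assumptions A.1, A.3 and A.4, (V) and (X) hold for every sequence of means.*

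*Remark.* Assumption A.4 covers deterministic bandwidths, and any plug-in rule after clipping and rounding. The Regime D theorem of CGHLL takes $b\asymp n^\rho$ with $\rho<1/3$, and its growth conditions force $L/n^{1-\rho}\to\infty$. Those conditions imply ours. Thus Theorems 2 and 3 contain both of their main validity theorems.

#### A.4.2 Preliminary bounds

Put $k_0=\lceil3\lambda\rceil$, $\ell=\lceil C_1\lambda^{2/\theta}\rceil$ and $N=\ell^{1/2}\lambda$. Since $(p+1)^{k_0}=e^{O(\lambda^2)}$, we can fix $C_1$ so that
$$(p+1)^{k_0}\,\alpha_{\rm mix}(\ell)\le e^{-\lambda^2}.\tag{6}$$
Assumption A.4 gives
$$\ell^3\lambda^{10}\,\bar b_n/L\le C,\qquad\ell^3\lambda^{12}/L\to0.\tag{7}$$
By F6, $|\mathbb Ed_t^{(h)}d_s^{(h')}|\le C\alpha_{\rm mix}(|t-s|)^{1/2}$ for $t\ne s$. Hence
$$\operatorname{Var}\Big(\sum_tw_td_t^{(h)}\Big)\le C\|w\|^2,\tag{8}$$
and in particular $\Sigma_{aa}\le C$.

The next lemma handles both linear and quadratic forms in the data.

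**Lemma 6.** *Let $Y_t$ be centered and measurable with respect to $\sigma(d_s:t\le s\le t+\ell)$, with $\|Y_t\|_{\psi_j}\le C$ for a fixed $j\in\{1,2\}$. Let $V_t$ be $\mathcal F_{t-\ell}$-measurable, with $|V_t|\le w_t$ for deterministic $w_t$. Then, w.o.p.,*
$$\Big|\sum_tV_tY_t\Big|\le C\ell^{1/2}\lambda^{1/2+1/j}\|w\| .$$

*Proof.* Let $Y_t'$ be $Y_t$ clipped at $\pm M$, where $M=C\lambda^{1/j}$. For large $C$ we have $|\mathbb EY_t'|\le1/n$, and w.o.p. $Y_t'=Y_t$ for all $t$. Put $\pi_t=\mathbb E[Y_t'\mid\mathcal F_{t-\ell}]$. Applying F6 to $Y_t'$ and the sign of $\pi_t-\mathbb EY_t'$ gives
$$\mathbb E|\pi_t-\mathbb EY_t'|\le4M\alpha_{\rm mix}(\ell).$$
By (6) and Markov's inequality, w.o.p. $|\pi_t|\le2/n$ for all $t$. In that case $|\sum_tV_t\pi_t|\le2\|w\|$.

Along each residue class modulo $2\ell$, the terms $V_t(Y_t'-\pi_t)$ are martingale differences for the filtration $(\mathcal F_{t+\ell})$, bounded by $2Mw_t$. By Azuma's inequality, the sum over a class is w.o.p. at most $CM\sqrt\lambda$ times the norm of $w$ on that class. Sum over the $2\ell$ classes and use Cauchy–Schwarz. ∎

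In particular, for deterministic $w$, w.o.p.,
$$\Big|\sum_tw_td_t^{(h)}\Big|\le CN\|w\|,\qquad|Z_a|\le CN,\qquad|\langle e_a,w\rangle|\le CN\|w\|/\sqrt L.\tag{9}$$

#### A.4.3 Proof of the Gaussian approximation

*Step 1: blocking.* Let $q=\lceil\ell^2\lambda^5\rceil$, so that $q\le L$ by (7). Cut $[n]$ into consecutive blocks of alternating lengths $q$ and $\ell$; the last may be shorter. Let $U_{j,a}$ be the sum of $f_a(t)$ over the $j$th long block.

An interval $I\in\mathcal I$ contains at most $3\ell|I|/q$ dates from short blocks. By (8), $Z_a-\sum_jU_{j,a}$ has standard deviation at most $C\sqrt{\ell/q}\le C\lambda^{-5/2}$. By (9), its absolute value is w.o.p. at most $CN\sqrt{\ell/q}\le C\lambda^{-3/2}$.

Also $|U_{j,a}|\le CN\sqrt{q/L}$ w.o.p., and $(\mathbb EU_{j,a}^4)^{1/4}\le Cn$. Clip $U_{j,a}$ at a large multiple of $N\sqrt{q/L}$ and recenter it, obtaining $\tilde U_{j,a}$. By Cauchy–Schwarz, the multiple can be chosen so that this changes $U_{j,a}$ by at most $(pn)^{-3}$ in $L^2$. Then
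$$\|\tilde U_j\|_\infty\le\tau:=CN\sqrt{q/L},\qquad\tau^2\lambda^5\le C\ell^3\lambda^{12}/L\to0 .$$
The sum $\tilde Z=\sum_j\tilde U_j$ satisfies
$$\mathbb P(\|Z-\tilde Z\|_\infty>1/\lambda)\to0,\qquad\max_{a,a'}|\operatorname{Cov}(\tilde Z)_{aa'}-\Sigma_{aa'}|\le C\lambda^{-5/2}.\tag{10}$$

*Step 2: independent blocks.* Let the vectors $U_j'$ have the laws of the $\tilde U_j$, independently of each other and of the data. Put $Z'=\sum_jU_j'$. By F6, the covariances of $Z'$ and $\tilde Z$ differ entrywise by at most $4n^2\tau^2\alpha_{\rm mix}(\ell)$. Moreover,
$$\sum_j\mathbb E(U'_{j,a})^4\le\tau^2\operatorname{Var}(Z_a')\le C\tau^2 .$$
Apply F4, padding with zero summands, and then Lemma 2(i). This gives
$$\sup_y|\mathbb P(Z'\le y)-\mathbb P(G\le y)|\to0.\tag{11}$$

*Step 3: comparing $\tilde Z$ with $Z'$.* Let $\beta=\lambda^2$, $\eta=\log(pn)/\beta=O(1/\lambda)$ and $\Gamma(w)=\exp(-\sum_ae^{\beta w_a})$. Then
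$$\mathbf 1\{\max_aw_a\le-\eta\}-1/n\le\Gamma(w)\le\mathbf 1\{\max_aw_a\le\eta\}+1/n.\tag{12}$$

The function $\Gamma$ is entire on $\mathbb C^p$. For real $w$ and complex $z$ with $\|z\|_\infty\le1/\beta$, each $e^{\beta(w_a+z_a)}$ has positive real part, so $|\Gamma(w+z)|\le1$. By Cauchy's estimates, the Taylor coefficients of $\Gamma$ at $w$ satisfy $|c_\nu(w)|\le\beta^{|\nu|}$ for every multi-index $\nu$.

For large $n$ we have $\beta\tau\le1/2$. If $\|u\|_\infty\le\tau$, the function $\zeta\mapsto\Gamma(w+\zeta u)$ is then bounded by one on $|\zeta|\le2$. Cauchy's estimates in one variable give
$$\Big|\Gamma(w+u)-\sum_{|\nu|\le k_0}c_\nu(w)u^\nu\Big|\le2^{-k_0}.$$

Fix $y$ and put $W_j=\sum_{i<j}\tilde U_i+\sum_{i>j}U_i'-y$. Given $(U_i')_{i>j}$, the coefficient $c_\nu(W_j)$ is a bounded function of data at least $\ell$ dates before block $j$. Since $U_j'$ is independent of $W_j$ and distributed as $\tilde U_j$, F6 yields
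$$\big|\mathbb E\,c_\nu(W_j)\{\tilde U_j^\nu-(U_j')^\nu\}\big|\le4\alpha_{\rm mix}(\ell)(\beta\tau)^{|\nu|}\le4\alpha_{\rm mix}(\ell).$$
There are at most $(p+1)^{k_0}$ multi-indices and at most $n$ blocks. Telescoping over $j$ and using (6),
$$\sup_y|\mathbb E\Gamma(\tilde Z-y)-\mathbb E\Gamma(Z'-y)|\le n\big(4e^{-\lambda^2}+2^{1-k_0}\big)\to0 .$$
By (12), uniformly in $y$,
$$\mathbb P(Z'\le y-2\eta)-o(1)\le\mathbb P(\tilde Z\le y)\le\mathbb P(Z'\le y+2\eta)+o(1).$$
Combining this with (10), (11) and F3 proves (G).

#### A.4.4 Verifying the conditions of the reduction lemmas

Fix $b\in\mathcal B_n$. Every random bound below holds w.o.p. They therefore hold simultaneously over $\mathcal B_n$, and hence at the selected bandwidth. The decay of $K$ gives $\sum_s\Theta_{ts}^2\le\sum_s|\Theta_{ts}|\le Cb$, so $\|\Theta\|_{\rm op}\le Cb$. By (7), $k_n\lambda^5/L\to0$.

*Condition (E1).* The bound on $\|e_a\|_\infty$ follows from $\max_{t,h}|d_t^{(h)}|\le C\sqrt\lambda$. Lemma 6 with $j=1$ gives $|\|f_a\|^2-v_a|\le CN\sqrt{\lambda/L}$. By (2), (9) and (7), $|\|x_a\|^2-R_a^2|=o(R_a^2/\lambda)$ uniformly in $a$.

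*Condition (E3).* Each column of $\Theta$ has norm at most $C\sqrt b$, and $\|\Theta m_{a'}\|\le C\sqrt b\,s_{a'}$. Use these vectors as $w$ in (9). This gives (E3), since $N\sqrt{b/L}\le C\lambda^{-4}$ by (7).

*Condition (E2).* For $a=(I,h)$ and $a'=(J,h')$,
$$f_a^\top\Theta f_{a'}=\frac1{\sqrt{|I||J|}}\sum_{t\in I}\sum_{s\in J}\Theta_{ts}\,d_t^{(h)}d_s^{(h')}.$$

First consider the terms with $s\le t-\ell$. Put $V_t=\sum_{s\in J,\,s\le t-\ell}\Theta_{ts}d_s^{(h')}$. By (9),
$$|V_t|\le w_t:=CN\Big(\sum_{s\in J}\Theta_{ts}^2\Big)^{1/2},\qquad\sum_{t\in I}w_t^2\le CN^2b\min(|I|,|J|).$$
Clip $V_t$ at $\pm w_t$, which keeps it $\mathcal F_{t-\ell}$-measurable, and apply Lemma 6 with $Y_t=d_t^{(h)}$. These terms contribute at most $CN^2\sqrt{b/L}$. The terms with $t\le s-\ell$ are symmetric.

Next consider the terms with $|t-s|<\ell$. Each lag occurs at most $\min(|I|,|J|)$ times. For each lag, apply Lemma 6 with $j=1$ to the centered products, indexed by the earlier date. In total, these terms are within $C(\ell\lambda)^{3/2}/\sqrt L$ of their expectation. Since $K$ is Lipschitz, that expectation differs from $\Sigma_{aa'}$ by at most
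$$\frac Cb\sum_{j\ge1}j\,\alpha_{\rm mix}(j)^{1/2}+C\sum_{j\ge\ell}\alpha_{\rm mix}(j)^{1/2}\le\frac Cb .$$
Thus, by (7) and Assumption A.4,
$$|f_a^\top\Theta f_{a'}-\Sigma_{aa'}|\le C\Big\{N^2\sqrt{b/L}+\frac{(\ell\lambda)^{3/2}}{\sqrt L}+\frac1b\Big\}=o(\lambda^{-2}).$$

In particular, $\|\Theta^{1/2}f_a\|\le C$. By (2) and (9), $\|\Theta^{1/2}(e_a-f_a)\|\le CN\sqrt{b/L}\le C\lambda^{-4}$. Cauchy–Schwarz now gives (E2).

Lemmas 4 and 5 complete the proof of Theorem 3. ∎

### A.5 Limits of the Test

*Proof of Proposition 1.* Take $\mu_t^{(h)}=-\sqrt n\,\mathbf 1\{t\le k\}$, with $k$ and $H$ fixed. Then $m_a(t)=k/n-\mathbf 1\{t\le k\}$. Given the data, the $H$ variables $\langle e_a,\xi\rangle$ and $\xi_1,\dots,\xi_k$ are jointly Gaussian. By (E2) and (E3), their covariance tends in probability to the identity.

Let $M_H$ be the maximum of $H$ independent standard normals, independent of $\xi$. By (1), (E1) and Lemma 3, as $n\to\infty$,
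$$T_{\max}\Rightarrow T_\infty:=\frac{M_H-k}{(1+k)^\gamma},\qquad T^*_{\max}\Rightarrow T^*_\infty:=\frac{M_H-\sum_{t\le k}\xi_t}{(1+\sum_{t\le k}\xi_t^2)^\gamma}.$$
The second convergence is conditional on the data, in probability. Both limit laws are continuous.

Since $\mathbb P(\chi_k^2>k)\to1/2>1-\alpha$ as $k\to\infty$, we can fix $k$ and then $c<(1+k)^{-\gamma}$ such that $\mathbb P((1+\chi_k^2)^{-\gamma}<c)>1-\alpha$. As $H\to\infty$, $M_H/\sqrt{2\log H}\to1$ in probability. Hence, for a large fixed $H$ and $x=c\sqrt{2\log H}$,
$$\mathbb P(T_\infty>x)>1-\epsilon,\qquad\mathbb P(T^*_\infty\le x)>1-\alpha .$$
The second inequality gives $\mathbb P(c^*_{1-\alpha}\le x)\to1$, and the first then proves the claim. ∎

*Proof of Proposition 2.* Here $T_{\max}=Z_a$ is standard normal and independent of $e_a$. The critical value is $z\sqrt V$, where $z=\Phi^{-1}(1-\alpha)>0$ and $V=e_a^\top\Theta e_a$.

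The quadratic spectral kernel is the Fourier transform of a probability density $\psi$, proportional to $\{1-(5u/(6\pi))^2\}_+$. Therefore
$$\mathbb EV=1-\frac1{L^2}\sum_{t,s\le L}\Theta_{ts}\ \to\ 1-\int\Big|\int_0^1e^{iMus}ds\Big|^2\psi(u)\,du<1 .$$
The function $v\mapsto1-\Phi(z\sqrt v)$ is convex. By Jensen's inequality, the rejection probability is at least $1-\Phi(z\sqrt{\mathbb EV})$, whose limit exceeds $\alpha$. ∎

### A.6 Miscellany

Besides the inequalities of Hoeffding, Bernstein and Azuma, the proofs use the following published results.

**F1** (Ehrhard, 1983). Let $\nu$ be a centered Gaussian measure on $\mathbb R^p$, and let $U,V$ be closed convex sets with measures in $(0,1)$. For $t\in[0,1]$,
$$\Phi^{-1}\big(\nu(tU+(1-t)V)\big)\ge t\,\Phi^{-1}(\nu(U))+(1-t)\,\Phi^{-1}(\nu(V)).$$

**F2** (Kwapień, 1994). If $W$ is a Gaussian vector, $g$ is convex and $g(W)$ is integrable, then $\mathbb P(g(W)>\mathbb Eg(W))\le1/2$.

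**F3** (Nazarov's inequality; Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). If $G$ is centered Gaussian in $\mathbb R^p$ with coordinate variances at least $\sigma^2$, then for all $y$ and $\eta>0$,
$$\mathbb P(G\le y+\eta)-\mathbb P(G\le y)\le C\eta\sqrt{\log(2p)}/\sigma .$$

**F4** (Chernozhukov, Chetverikov, Kato and Koike, 2022, Theorem 2.1, rescaled). Let $U_1,\dots,U_n$ be independent centered vectors in $\mathbb R^p$ with sum $W$, and let $\tau\ge n^{-1/2}$. Suppose that for all $i,a$,
$$0<c_1\le\operatorname{Var}(W_a)\le c_2,\qquad\|U_{i,a}\|_{\psi_2}\le\tau,\qquad\sum_i\mathbb EU_{i,a}^4\le c_2\tau^2 .$$
Then, with $W'\sim N(0,\operatorname{Cov}W)$ and $C$ depending only on $c_1,c_2$,
$$\sup_y|\mathbb P(W\le y)-\mathbb P(W'\le y)|\le C\{\tau^2\log^5(pn)\}^{1/4}.$$

**F5** (Hanson–Wright; Vershynin, 2018, Theorem 6.2.1). For a standard Gaussian vector $\zeta$, a symmetric matrix $B$ and $u\ge1$,
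$$\mathbb P\big(|\zeta^\top B\zeta-\operatorname{tr}B|>Cu\|B\|_F\big)\le2e^{-u}.$$

**F6** (Ibragimov's and Davydov's inequalities; Rio, 2017, Chapter 1). If $U$ and $V$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha_0$, then
$$|\operatorname{Cov}(U,V)|\le4\alpha_0\|U\|_{L^\infty}\|V\|_{L^\infty},\qquad|\operatorname{Cov}(U,V)|\le C\alpha_0^{1/2}\|U\|_{L^4}\|V\|_{L^4}.$$
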